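# Smooth Shape-Preserving Projections in Nonexpansive Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Four properties are desirable in the approximation operator of fitted value iteration: sup-norm nonexpansiveness, idempotence, preservation of concavity, and differentiable output. We ask how accurate an operator with all four can be if it reads finitely many function values on a cube. On a class containing both convex and concave quadratics, its error is bounded below by an absolute constant. On Hölder classes of increasing concave functions any accuracy is attainable, but the size of a fixed grid must be, up to constants, the square of what suffices when any one property is dropped. We also find the optimal rates under adaptive sampling and under strong concavity. For programs whose state changes infrequently, the same squaring governs the worst-case value loss over all discount factors. That result covers fixed-grid operators commuting with constants, whether or not they are idempotent.

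## 1. Introduction

Fitted value iteration replaces the Bellman operator $T$ by $\hat T=L\circ T$, where $L$ rebuilds a function from finitely many of its values. If $L$ is nonexpansive in the sup norm, then $\hat T$ is a contraction. Stachurski (2006) used this fact to bound the value lost by following the computed policy.

That paper asks more of $L$ than nonexpansiveness. Its standing assumption is that $L$ is also a projection, and it recommends operators that are smooth and preserve concavity. Each of its examples misses something. Piecewise linear interpolants have kinks, for instance, while Schoenberg's smooth splines change when they are fitted a second time. Can one operator do everything, and at what cost?

For general-purpose approximation it cannot. An operator with all four properties has error bounded away from zero on a fixed family of quadratics, however many points it reads (Theorem 5.1).

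For increasing concave targets of smoothness $s\in[1,2]$ on $[0,1]^d$ it can, provided that it is nonlinear. With any three of the properties, accuracy $\varepsilon$ requires a fixed grid of order $\varepsilon^{-d/s}$ points. With all four the order is $\varepsilon^{-2d/s}$, and adaptive sampling brings this to $\varepsilon^{-d}$ (Theorem 5.2).

The source of the cost is that the distance between two outputs of a nonexpansive projection is attained at a grid point. If that point is interior and the outputs are differentiable, their gradients agree there. The grid must therefore resolve slopes as well as locations.

We also identify what the projection assumption is for, since the proofs in Stachurski (2006) do not use it. When the state changes infrequently, it gives a loss bound that stays finite as the discount factor tends to one (Theorem 5.3). Conversely, a nonexpansive fixed-grid operator that commutes with constants and has such a bound generates a projection of comparable accuracy (Theorem 5.4). Giving up idempotence therefore does not avoid the cost.

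Earlier work deals with these properties in smaller combinations. Gordon (1995) introduced nonexpansive averagers, and Judd and Solnick (1994) argued for shape preservation. Carnicer (1995) constructs smooth convex interpolants of strictly convex data, without requiring nonexpansiveness. The convexification operator of Chen et al. (2018) is a nonexpansive projection, but it is not smooth. Bonito et al. (2026) study the unconstrained sampling rates of convex Lipschitz functions. Their sup-norm rate $k^{-1/d}$ is our benchmark when $s=1$, and it becomes $k^{-1/(2d)}$ under the four requirements.

Our lower bounds can be viewed as a nonlinear counterpart of the flat spots of Shepard interpolation (Gordon and Wixom, 1978). The coefficients in our construction are those of the max-plus projector of Cohen, Gaubert and Quadrat (1996), which Akian, Gaubert and Lakhoua (2008) applied to optimal control. What is new in the construction is a choice of basis for which point samples suffice and idempotence survives smoothing. We know of no earlier treatment of all four properties together.

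Sections 2–4 contain the definitions, the constructions and the error criteria. The theorems are stated in Section 5 and proved in Section 6.

## 2. Formulation of the Problem

Let $S=[0,1]^d$, with center $\mathbf c$. We write $|x|$ for the maximum norm, $|x|_2$ for the Euclidean norm, and $a_p(x)=p\cdot x$. For $f\in C(S)$, $\|f\|$ is the sup norm and $\operatorname{osc}f=\max f-\min f$. Unspecified constants depend only on $d$.

A map $L\colon C(S)\to C(S)$ is a *$k$-point scheme* if for each $v$ there is a nonempty set $X(v)\subset S$ of at most $k$ points such that $Lw=Lv$ whenever $w=v$ on $X(v)$. This includes adaptive sampling. The scheme has a *fixed grid* if $X(v)=X$ for all $v$. The four properties are:

- **(N)** $\|Lv-Lw\|\le\|v-w\|$ for all $v,w$.
- **(P)** $L\circ L=L$.
- **(C)** $Lv$ is concave whenever $v$ is concave.
- **(D)** Every $Lv$ is differentiable on the interior of $S$.

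We say that $L$ *commutes with constants* if $L(v+c)=Lv+c$ for $c\in\mathbb R$. An order-preserving map with this property satisfies (N), as one sees by applying it to $v\le w+\|v-w\|$.

For $1\le s\le2$, let $\mathcal U_s$ consist of those $v\in C^1(S)$ with
$$\nabla v(x)\in[0,1]^d,\qquad |\nabla v(x)-\nabla v(y)|\le|x-y|^{s-1}\quad(x\ne y).$$
Such functions satisfy
$$|v(y)-v(x)-\nabla v(x)\cdot(y-x)|\le d\,|y-x|^s.\tag{1}$$
Let $\mathcal V_s$ be the set of concave members of $\mathcal U_s$, so that $\mathcal V_2\subset\mathcal V_s\subset\mathcal V_1$. For $0\le\mu\le1/4$, let $\mathcal V_{2,\mu}$ be the set of $v\in\mathcal V_2$ for which $v+\frac\mu2|x|_2^2$ is concave.

A *program* has state space $S$, a continuous, nonempty and compact-valued feasibility correspondence $\Gamma$, a bounded continuous reward $r$, a Feller transition kernel $\mathbf M$, and a discount factor $\varrho\in(0,1)$. Its value function $v^*$ is the fixed point in $C(S)$ of
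$$Tw(x)=\max_{u\in\Gamma(x)}\Big\{r(x,u)+\varrho\int w(y)\,\mathbf M(x,u;dy)\Big\}.$$
A measurable policy attaining this maximum is *greedy* for $w$. Setting $u=\pi(x)$ in the braces defines the $\varrho$-contraction $T_\pi$, whose fixed point $v_\pi$ is the value of the policy $\pi$. Under (N), $\hat T$ has a unique fixed point $\hat v$.

## 3. The Approximation Operators

**Example 3.1. (Three properties out of four)** Take $X=\{0,1/n,\dots,1\}^d$ and $\eta=n^{-s}/4$. Let $I$ be multilinear interpolation on $X$. By (1), $\|Iv-v\|\le dn^{-s}$ on $\mathcal U_s$, and by Jensen's inequality $If\le f$ for concave $f$. Each operator below has error $O(n^{-s})$ on $\mathcal V_s$ and has the three properties other than the one in its subscript.

(i) Let $L_Dv(x)=\min_{p\in[0,1]^d}\{p\cdot x+\max_X(v-a_p)\}$. This map preserves order, commutes with constants and has concave values. Since $L_Dv\ge v$ on $X$ and $L_Dv\le a_p+\max_X(v-a_p)$, replacing $v$ by $L_Dv$ leaves the inner maxima unchanged. Hence (P) holds. For $v\in\mathcal V_s$ we have $Iv\le IL_Dv\le L_Dv\le v$, where the last inequality comes from taking $p=\nabla v(x)$.

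(ii) Let $L_Pv(x)=\int L_Dv((1-\eta)x+\eta y)\,\psi(y)\,dy$, where $\psi$ is a smooth probability density supported in the interior of $S$. The additional error is at most $d\eta$.

(iii) Let $L_Cv(x)=Iv(\zeta(x_1),\dots,\zeta(x_d))$. Here $\zeta\colon[0,1]\to[0,1]$ is smooth, nondecreasing, within $\eta$ of the identity, and equal to $j/n$ near each $j/n$. This operator is positive and linear, reproduces constants, and gives a smooth interpolant.

(iv) For each vector of values on $X$ realized by some member of $\mathcal V_s$, choose one such member. Let $L_Nv$ be the member chosen for $v|_X$ if there is one, and otherwise the member chosen for the zero vector. The error on $\mathcal V_s$ is at most $2dn^{-s}$.

**Example 3.2. (A smooth projection)** Fix integers $m\ge1$ and $N\ge2m$, and nodes $0=t_0<\dots<t_N=1$ with smallest gap $h_0$. Put
$$\delta=1/m,\qquad\Sigma=\{0,\delta,\dots,1\}^d,\qquad X=\{t_0,\dots,t_N\}^d,\qquad Z=\{m,\dots,N\}^d.$$
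Let $V_j$ be the set of real numbers for which $t_j$ is a nearest node. For $m\le i\le N$, let $b_i\colon\mathbb R\to\mathbb R$ be the continuous function with $b_i(0)=0$ whose slope on $V_j$ is $\delta(i-j)$ truncated to $[0,1]$. For $z\in Z$ and $p\in\Sigma$, set
$$b_z(x)=\sum_{l=1}^db_{z_l}(x_l),\qquad x(z,p)=(t_{z_l-mp_l})_{l=1}^d\in X.$$
The function $b_z$ is concave. It is affine with gradient $p$ within distance $h_0/2$ of $x(z,p)$. Consequently
$$\gamma(z,p):=\sup_{\mathbb R^d}(b_z-a_p)=(b_z-a_p)(x(z,p)).$$

Given $v$, compute
$$E_pv=\max_X(v-a_p),\qquad \ell_z(v)=\min_{p\in\Sigma}\{E_pv-\gamma(z,p)\}.$$
Let $W_v$ be the least concave majorant on $\mathbb R^d$ of $F_v=\max_{z\in Z}\{\ell_z(v)+b_z\}$, and define
$$Lv=(\varphi*W_v)|_S.\tag{2}$$
Here $\varphi$ is a fixed even $C^\infty$ probability density, rescaled to have support in $\{|y|\le h_0/2\}$.

The next lemma also applies when $Z$ is replaced by a nonempty subset. It uses only that each $E_p$ preserves order, commutes with constants, and satisfies
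$$E_pv\le\max_S(v-a_p)\ \ (v\in C(S)),\qquad E_pv\ge(v-a_p)(x(z,p))\ \ (v\in\mathcal V_1,\ z\in Z).\tag{3}$$

**Lemma 3.1.** *The operator (2) has all four properties, preserves order and commutes with constants. Every $Lv$ is a $C^\infty$ member of $\mathcal V_1$, with second derivatives $O(\delta/h_0)$. For all $z\in Z$ and $p\in\Sigma$,*
$$Lv\le a_p+E_pv,\qquad Lv(x(z,p))\ge\ell_z(v)+b_z(x(z,p)).\tag{4}$$

*Proof.* The definitions give $\ell_z(v)+b_z\le W_v\le a_p+E_pv$ on $\mathbb R^d$. Convolution with $\varphi$ leaves $a_p$ unchanged, and leaves $b_z$ unchanged at $x(z,p)$. This proves (4).

For a coordinate vector $\mathbf e_l$ and $t\ge0$, the inequalities $F_v\le F_v(\cdot+t\mathbf e_l)\le F_v+t$ pass to $W_v$. Hence $Lv$ is a smooth member of $\mathcal V_1$. Each step of the construction preserves order and commutes with constants, so (N) holds.

The first parts of (3) and (4) give $E_pLv\le E_pv$, so $\ell_z(Lv)\le\ell_z(v)$. The second parts give $E_pLv\ge\ell_z(v)+\gamma(z,p)$ for every $p$, so $\ell_z(Lv)\ge\ell_z(v)$. The coefficients determine the output, and (P) follows.

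Finally, the kinks of $b_i$ are at least $h_0$ apart and have size $\delta$. For $|y|\le h_0/2$ it follows that
$$W_v(\cdot+y)+W_v(\cdot-y)\ge2F_v-d\delta h_0.$$
The left side is concave, so $F_v$ may be replaced by $W_v$. The bracket in
$$D^2Lv(x)=\tfrac12\int D^2\varphi(y)\,[W_v(x+y)+W_v(x-y)-2W_v(x)]\,dy$$
therefore lies in $[-d\delta h_0,0]$. Since $\int|D^2\varphi|=O(h_0^{-2})$, the derivative bound follows. □

**Example 3.3. (An adaptive version)** Let $\eta=\delta^2/(8d)$ and $\tau=d\eta$. Take as nodes the numbers $(1-\eta)i\delta+\eta j\delta$ with $0\le i,j\le m$. They form $m+1$ separated blocks of $m+1$ nodes each. Keep only those $z$ all of whose coordinates are last indices of blocks. These $z$ correspond to points $\xi\in\Sigma$, and
$$x(\xi,p)=(1-\eta)\xi+\eta(\mathbf 1-p),\qquad|x(\xi,p)-\xi|\le\eta.$$
Define $L$ by (2), but with
$$E_pv=\max_{\xi\in\Sigma}\operatorname{median}\big\{(v-a_p)(x(\xi,p)),\ (v-a_p)(\xi)-\tau,\ (v-a_p)(\xi)+\tau\big\}.$$
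Each median lies between $(v-a_p)(x(\xi,p))$ and $(v-a_p)(\xi)$, and it equals the former when $v\in\mathcal V_1$. Thus (3) holds and Lemma 3.1 applies.

**Lemma 3.2.** *This operator reads at most $(m+1)^d+(2m+1)^d$ values of $v$, in two rounds.*

*Proof.* First read $v$ on $\Sigma$. Call $(\xi,p)$ active if $(v-a_p)(\xi)\ge\max_\Sigma(v-a_p)-2\tau$. An inactive pair cannot attain the maximum defining $E_pv$, so the second round reads $v(x(\xi,p))$ only for active pairs.

We count these by the change of variables of Minty (1962). Adding the inequalities for two active pairs gives $(p-p')\cdot(\xi-\xi')\le4\tau<\delta^2$. If also $\xi-p=\xi'-p'$, then $|p-p'|_2<\delta$ and the pairs coincide. The difference $\xi-p$ has only $(2m+1)^d$ possible values. □

## 4. Two Measurements of Error

The approximation error of $L$ on a class $\mathcal V$ is
$$e(L,\mathcal V)=\sup_{v\in\mathcal V}\|Lv-v\|.$$

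The economic criterion advocated by Stachurski (2006) is the value loss $v^*-v_\pi$. For $\pi$ greedy for $\hat v$, his Theorem 5.2 bounds it by $2(1-\varrho)^{-2}\|Lv^*-v^*\|$. This bound deteriorates when a given model is divided into shorter periods.

To study that limit, define the *mobility* $\kappa$ of a program by
$$\alpha=\sup_{x\in S,\,u\in\Gamma(x)}\mathbf M(x,u;S\setminus\{x\}),\qquad\kappa=\frac{\varrho\alpha}{1-\varrho}.$$
It bounds the expected discounted number of changes of state. Suppose, as in many search models, that the state changes only at the arrivals of a Poisson process of rate $\nu$. If the discount rate is $i$, then $\kappa\le\nu/i$ for every period length.

Let $\mathcal D_\varrho(\mathcal V)$ be the set of programs with discount factor $\varrho$, mobility $\kappa\le1$ and $v^*\in\mathcal V$. For nonexpansive $L$, let $\mathcal E_\varrho(L,\mathcal V)$ be the supremum of $\|v^*-v_\pi\|$ over these programs and over policies greedy for $\hat v$. The *worst-case loss* is
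$$\mathcal E(L,\mathcal V)=\sup_{0<\varrho<1}\mathcal E_\varrho(L,\mathcal V).$$

## 5. Results

The operators in Examples 3.2 and 3.3 return a concave function whatever their input. The first theorem shows that a failure on nonconcave inputs cannot be avoided.

**Theorem 5.1.** *Let $L$ be a $k$-point scheme with all four properties, where $k$ is arbitrary. Let $\mathcal Q$ be the set of polynomials of degree at most two in $\mathcal U_2$. Then $e(L,\mathcal Q)\ge2^{-12}$. If $L$ is linear, then also $e(L,\mathcal V_2)\ge2^{-12}$.*

**Theorem 5.2.** *Let $1\le s\le2$, $0\le\mu\le1/4$ and $k\ge1$. Up to factors depending only on $d$, the infimum of $e(L,\mathcal V)$ over $k$-point schemes is as follows.*

| | Class $\mathcal V$ | Properties required | Sampling | Optimal error |
|---|---|---|---|---|
| (a) | $\mathcal V_s$ | any given three | fixed grid | $k^{-s/d}$ |
| (b) | $\mathcal V_s$ | all four | fixed grid | $k^{-s/(2d)}$ |
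| (c) | $\mathcal V_s$ | all four | adaptive | $k^{-1/d}$ |
| (d) | $\mathcal V_{2,\mu}$ | all four | either | $k^{-2/d}/(\mu+k^{-1/d})$ |

*The rates in (b)–(d) are attained by operators whose outputs are increasing, concave and $C^\infty$.*

**Remark 5.1.** The lower bounds in (b)–(d) use only differentiability. The upper bounds use nodes that cluster, so no bound on second derivatives uniform in $k$ is claimed for them. With equally spaced nodes and $s=2$, the construction does have second derivatives bounded uniformly in $k$ and $v$. The same proof then gives rate (d) on $[1/4,3/4]^d$.

We turn to value loss.

**Theorem 5.3.** *Let $L$ satisfy (N) and (P). For every program and every policy $\pi$ greedy for $\hat v$,*
$$\|v^*-v_\pi\|\le4\kappa(1+\kappa)\,\|Lv^*-v^*\|.$$
*In particular, $\mathcal E(L,\mathcal V)\le8\,e(L,\mathcal V)$.*

Call $L$ *admissible* if it is a nonexpansive fixed-grid scheme that commutes with constants. It need not be a projection. Piecewise linear interpolation, continuous kernel averagers and Schoenberg's operator are all admissible.

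**Theorem 5.4.** *Let $L$ be admissible, let $\mathcal V\subset C(S)$ be nonempty, and suppose $\mathcal E(L,\mathcal V)<\infty$. Then some scheme $\Lambda$ on the same grid satisfies (N), (P) and*
$$e(\Lambda,\mathcal V)\le\mathcal E(L,\mathcal V).$$
*Each of (C), (D) and linearity passes from $L$ to $\Lambda$.*

**Corollary 5.1.** *Among admissible $k$-point schemes satisfying (C), the infimum of $\mathcal E(L,\mathcal V_s)$ is of order $k^{-s/d}$. Among those that also satisfy (D), it is of order $k^{-s/(2d)}$. Among those that are moreover linear, it is at least $2^{-12}$.*

The corollary takes a supremum over all discount factors. At a given discount factor there is a lower bound in terms of curvature.

**Theorem 5.5.** *Let $L$ be an admissible $k$-point scheme satisfying (C), and let $1/2<\varrho<1$ and $R\ge1$. Suppose that, for every program in $\mathcal D_\varrho(\mathcal V_2)$, the function $\hat v$ has an $R$-Lipschitz gradient on the interior of $S$. Then, with $h=k^{-1/d}$,*
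$$\mathcal E_\varrho(L,\mathcal V_2)\ge2^{-16}\,\frac{h^2}{h+R(1-\varrho)}.$$

**Remark 5.2.** Once $1-\varrho\le h/R$, such a scheme loses at least a constant times $h$. By Theorem 5.3, the nonsmooth operator $L_D$ loses $O(h^2)$ on the same class at every discount factor.

## 6. Proofs

The following observation underlies the lower bounds for nonexpansive schemes.

**Lemma 6.1.** *If a $k$-point scheme satisfies (N), then $\|Lv-Lw\|\le\max_{X(v)}|v-w|$. In particular, if $f\ge g$ are fixed points of $L$, then $f-g$ attains its maximum over $S$ at a point of $X(f)$.*

*Proof.* Let $\Delta=\max_{X(v)}|v-w|$. The function $\operatorname{median}\{v,w-\Delta,w+\Delta\}$ is continuous, equals $v$ on $X(v)$, and is within $\Delta$ of $w$. Apply (N) to it and $w$. □

Put $A=2d+2$. This constant serves only to order the test functions below.

*Proof of Theorem 5.1.* Suppose $\varepsilon=e(L,\mathcal Q)<2^{-12}$. For $t\in[1/4,3/4]^d$, define members of $\mathcal Q$ by
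$$q_t=a_{\mathbf c}-\tfrac14|x-t|_2^2+A,\qquad\tilde q=a_{\mathbf c}+\tfrac14|x-\mathbf c|_2^2-A.$$
Fix $p$ with $|p-\mathbf c|\le1/32$. Put $f_t=Lq_t$, $\tilde f=L\tilde q$ and $g=La_p$. These are fixed points of $L$, and both $a_p$ and $g$ lie between $\tilde f$ and $f_t$.

Up to a constant, $q_t-a_p$ equals $-\frac14|x-t+2(p-\mathbf c)|_2^2$. Every maximizer $x$ of a function within $2\varepsilon$ of it therefore satisfies
$$|x-t|\le\tfrac1{16}+4\sqrt\varepsilon<\tfrac18.\tag{5}$$
The same holds for $a_p-\tilde q$, with $t=\mathbf c$.

Let $x_t$ maximize $f_t-a_p$. By (N) and (P),
$$(f_t-g)(x_t)\le\|Lf_t-La_p\|\le\|f_t-a_p\|=(f_t-a_p)(x_t),$$
so $g(x_t)\ge a_p(x_t)$. Now let $t$ range over $\{1/4,3/4\}^d$, and put $Q=(3/8,5/8)^d$. By (5), every orthant based at a point of $Q$ contains one of the $x_t$. Hence $Q$ lies in their convex hull, and (C) gives $g\ge a_p$ on $Q$.

The same use of (N) and (P) with $\tilde f$ gives $g(y)\le a_p(y)$ at some $y\in Q$. A nonnegative concave function on an open convex set that vanishes at one point vanishes throughout. Thus $g=a_p$ on $Q$.

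By Lemma 6.1 and (5), $f_{\mathbf c}-g$ has a maximizer $x\in X(f_{\mathbf c})\cap Q$. By (D),
$$\nabla f_{\mathbf c}(x)=\nabla g(x).\tag{6}$$
The right side equals $p$, while the left side lies in a finite set that does not depend on $p$. This is a contradiction.

Now let $L$ be linear with $e(L,\mathcal V_2)<2^{-12}$. Both $La_p$ and $-La_p$ are concave, so $La_p$ is affine, and its slope $\Phi p$ is linear in $p$. Equation (6) used accuracy only on the concave functions $q_{\mathbf c}$ and $a_p$, so it still holds. Hence $\Phi$ takes finitely many values on a cube, and $\Phi=0$. Then $La_{\mathbf c}$ is constant and has error at least $1/4$, again a contradiction. □

For Theorem 5.2 we need localized test functions. Let $0<\sigma\le1/4$, and choose $t$ so that $Q_t=\{|x-t|<\sigma\}$ lies in $[1/4,3/4]^d$. Put $H(y)=y^2/(2\sigma)$ for $|y|\le\sigma$, and $H(y)=|y|-\sigma/2$ otherwise. Define
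$$w_t=A+a_{\mathbf c}-\frac{\sigma^{s-1}}4\sum_lH(x_l-t_l),\qquad B=\Big\{p:|p-\mathbf c|\le\frac{\sigma^{s-1}}{16}\Big\}.$$
The gradient of $w_t$ lies in $[1/4,3/4]^d$, and
$$|\nabla w_t(x)-\nabla w_t(y)|\le\tfrac14\sigma^{s-1}\min\{|x-y|/\sigma,2\}\le\tfrac12|x-y|^{s-1}.$$
Thus $w_t\in\mathcal V_s$. For $p\in B$ we have $w_t-a_p\ge2$. Moreover, if $\omega=|x_l-t_l|\ge\sigma$, then replacing $x_l$ by $t_l$ raises $w_t-a_p$ by at least
$$\tfrac14\sigma^{s-1}(\omega-\sigma/2)-\tfrac1{16}\sigma^{s-1}\omega\ \ge\ \sigma^s/16.\tag{7}$$

**Lemma 6.2.** *Let $L$ be a $k$-point scheme with all four properties. Let $q=\frac\mu2|x-t|_2^2$ and $0<\varepsilon\le\sigma^s/128$. Suppose $L$ has error at most $\varepsilon$ on $w_t-q$ and on $a_p-q$ for every $p\in B$. Then $f=L(w_t-q)$ satisfies*
$$\#\big(X(f)\cap Q_t\big)\ge\left(\frac{\sigma^{s-1}}{8(4\varepsilon/\theta+\mu\theta)}\right)^d\qquad(0<\theta\le1/4).$$

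*Proof.* Fix $p\in B$ and let $g=L(a_p-q)$. Then $f-g$ is within $2\varepsilon$ of $w_t-a_p$, and in particular is positive. By Lemma 6.1 it has a maximizer $x\in X(f)$. Since $\sigma^s/16>4\varepsilon$, (7) forces $x\in Q_t$. Hence $\nabla f(x)=\nabla g(x)$.

By concavity, $\partial_lg(x)$ lies between the forward and backward difference quotients of $g$ with step $\theta$. Both are within $2\varepsilon/\theta+\mu\theta/2$ of $p_l-\partial_lq(x)$. Consequently $B$ is covered by the cubes of side $4\varepsilon/\theta+\mu\theta$ centered at the points $\nabla(f+q)(x)$, $x\in X(f)\cap Q_t$. Comparing volumes gives the claim. □

*Proof of Theorem 5.2, lower bounds.* (a) Take $\sigma=1/(4n)$ with $n=\lfloor k^{1/d}\rfloor+1$. There are $n^d>k$ disjoint cubes $Q_t$, so one of them misses the grid. On that cube the Hessian of $w_t$ is $-\frac14\sigma^{s-2}$ times the identity.

Let $\chi$ be a smooth function supported in $(-1,1)^d$ with $\chi(0)=1$. For small $c=c(d)>0$, the function $w_t+c\sigma^s\chi((x-t)/\sigma)$ is still concave. The gradient bounds for $w_t$ leave enough room for it to belong to $\mathcal V_s$. It has the same samples as $w_t$, so every scheme on this grid has error at least $c\sigma^s/2$.

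(b) Let $\varepsilon>e(L,\mathcal V_s)$. We may assume $\varepsilon<2^{-11}$, so that $\sigma=(128\varepsilon)^{1/s}\le1/4$. Lemma 6.2, with $\mu=0$ and $\theta=1/4$, places at least $\sigma^{-d}$ grid points in every $Q_t$. There are $\lfloor1/(4\sigma)\rfloor^d\ge(8\sigma)^{-d}$ disjoint such cubes. Hence $k\ge(8\sigma^2)^{-d}$, which gives $\varepsilon\ge2^{-10}k^{-s/(2d)}$.

(c), (d) Take $s=2$, $\sigma=1/4$ and $t=\mathbf c$. The functions $w_t-q$ and $a_p-q$ then lie in $\mathcal V_{2,\mu}$. Let $h=k^{-1/d}$ and $\varepsilon>e(L,\mathcal V_{2,\mu})$, where again we may assume $\varepsilon<2^{-11}$. Lemma 6.2 gives $4\varepsilon/\theta+\mu\theta\ge h/32$. Choosing $\theta=h/(64(h+\mu))$ yields
$$\varepsilon\ge2^{-14}h^2/(h+\mu).$$
This proves the bound in (d) for fixed and adaptive sampling. The case $\mu=0$ gives (c), since $\mathcal V_2\subset\mathcal V_s$. □

**Lemma 6.3.** *Let $L$ be as in Example 3.2 or 3.3, and let $v\in\mathcal V_1$. Then $Lv-v\le d\delta/2$. If $v\in\mathcal V_{2,\mu}$ with $\mu>0$, then also $Lv-v\le d\delta^2/(8\mu)$. At $x=x(z,p)$,*
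$$v(x)-Lv(x)\le\max_{p'\in\Sigma}\big\{(v-b_z)(x)-(v-b_z)(x(z,p'))\big\}.\tag{8}$$

*Proof.* Given $x\in S$, choose $p\in\Sigma$ with $|p-\nabla v(x)|\le\delta/2$. By (3), (4) and concavity,
$$Lv(x)-v(x)\le\max_{y\in S}\{v(y)-v(x)-p\cdot(y-x)\}\le d\max_{0\le\omega\le1}\big(\tfrac\delta2\omega-\tfrac\mu2\omega^2\big),$$
where $\mu=0$ in the general case. This gives the first two bounds. Next, (3) implies $\ell_z(v)\ge\min_{p'}(v-b_z)(x(z,p'))$. Substituting into (4) gives (8). □

*Proof of Theorem 5.2, upper bounds.* For $k$ below a constant depending on $d$, the operator $Lv\equiv v(0)$ suffices, so let $k$ be large. Part (a) is Example 3.1.

For (b) and (d), put
$$n=\lfloor k^{1/d}/2\rfloor,\qquad h=1/n,\qquad m=\lfloor n^{s/2}/(4d)\rfloor.$$
Then $4dh^{s/2}\le\delta\le8dh^{s/2}$. Divide each of $[0,h^2]$ and $[1-h^2,1]$ into $m$ equal parts, and divide $[h^2,1-h^2]$ into $n$ equal parts. Use these nodes in Example 3.2. There are at most $(2n)^d\le k$ grid points, and all gaps are at most $h$. Lemma 6.3 bounds $Lv-v$ as required, so it remains to bound $v-Lv$.

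Let $x=(t_{j_l})_l$ be a grid point with $m\le j_l\le N-m$ for all $l$. Choose $p\in\Sigma$ within $\delta/2$ of $\nabla v(x)$, and set $z=j+mp\in Z$. Then $x=x(z,p)$. Let $y=x(z,p')$ and $\omega_l=|y_l-x_l|$.

Between $x_l$ and $y_l$ the slope of $b_{z_l}$ is not truncated. At distance $\omega$ from $x_l$ it has therefore changed by at least $\delta(\omega/h-1)$. Integrating gives
$$b_z(y)-b_z(x)\le p\cdot(y-x)+\sum_l\Big(\delta\omega_l-\frac{\delta\omega_l^2}{2h}\Big).$$
Together with (1), this yields
$$
\begin{aligned}
(v-b_z)(x)-(v-b_z)(y)&\le\sum_l\Big(\frac{3\delta\omega_l}2-\frac{\delta\omega_l^2}{4h}\Big)+\Big(d|y-x|^s-\frac{\delta|y-x|^2}{4h}\Big)\\
&\le3d\delta h+d\sup_{\omega\ge0}\big(\omega^s-h^{s/2-1}\omega^2\big).
\end{aligned}
$$
The expression in the supremum is nonpositive for $\omega\ge\sqrt h$. The supremum is thus at most $h^{s/2}$, and it is zero if $s=2$. By (8), at these grid points $v-Lv$ is bounded above by $O(h^{s/2})$, and by $O(h^2)$ if $s=2$.

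Since $Lv$ is concave, it dominates its multilinear interpolant. By (1), the bound therefore extends to $[h^2,1-h^2]^d$ at an extra cost of $dh^s$. The partial derivatives of $v-Lv$ lie in $[-1,1]$, so it extends to $S$ at a further cost of $dh^2$. This proves (b) and (d).

For (c), use Example 3.3 with the largest $m$ permitted by Lemma 3.2, so that $\delta=O(k^{-1/d})$. For fixed $\xi$ the points $x(\xi,p)$ are within $\eta$ of each other, so (8) gives $v-Lv\le d\eta$ at each of them. Every point of $S$ is within $\delta$ of some $x(\xi,p)$. With Lemma 6.3 this gives $e(L,\mathcal V_1)\le2d\delta$. □

*Proof of Theorem 5.3.* Put $f=Lv^*$, $\phi=f-v^*$ and $\varepsilon=\|\phi\|$. For every feasible $(x,u)$,
$$\Big|\varrho\int\phi(y)\,\mathbf M(x,u;dy)-\phi(x)\Big|\le(2\varrho\alpha+1-\varrho)\varepsilon=(1-\varrho)(1+2\kappa)\varepsilon.$$
Since $Tv^*=v^*$, the right side also bounds $\|Tf-f\|$. By (P) and (N),
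$$\|\hat Tf-f\|=\|LTf-Lf\|\le\|Tf-f\|.$$
Hence $\|\hat v-f\|\le(1+2\kappa)\varepsilon$, and so $\|\hat v-v^*\|\le2(1+\kappa)\varepsilon$.

Let $\pi^*$ be optimal. At each $x$, the transition laws under $\pi$ and $\pi^*$ both put mass at least $1-\alpha$ on $x$. Since $T_{\pi^*}\hat v\le T_\pi\hat v$, it follows that
$$0\le v^*-T_\pi v^*=T_{\pi^*}v^*-T_\pi v^*\le2\varrho\alpha\|\hat v-v^*\|.$$
As $T_\pi$ is a $\varrho$-contraction, $\|v^*-v_\pi\|\le2\kappa\|\hat v-v^*\|$. Combining the two estimates proves the theorem. □

For the remaining theorems, let $L$ be admissible and $0<\beta<1$. Define $J_\beta v$ as the unique solution of
$$f=L\big((1-\beta)v+\beta f\big).\tag{9}$$
It can be obtained by iterating the right side from $f=v$, so $J_\beta$ inherits (C) and linearity from $L$. The map $J_\beta$ fixes every fixed point of $L$. By Lemma 6.1,
$$\|J_\beta v-J_\beta w\|\le\max_X|v-w|.\tag{10}$$

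**Lemma 6.4.** *Let $v\in\mathcal V$ and $\varrho=(1+\beta)/2$. Up to an additive constant, $J_\beta v$ is the function $\hat v$ of a program in $\mathcal D_\varrho(\mathcal V)$. Moreover, $\operatorname{osc}(J_\beta v-v)\le\mathcal E_\varrho(L,\mathcal V)$.*

*Proof.* Let $f=J_\beta v$, let $y_0$ minimize $f-v$, and let $y_1$ maximize it. Consider a program with actions $u\in\{0,1\}$. The state jumps to $y_u$ with probability $(1-\varrho)/\varrho$ and otherwise stays where it is, so $\kappa\le1$. For $\theta>0$, take
$$r(x,u)=(1-\beta)v(x)-(1-\varrho)\big(v(y_u)+\theta u\big).$$
Then
$$Tw=(1-\beta)v+\beta w+(1-\varrho)\max_u\{(w-v)(y_u)-\theta u\},$$
and so $v^*=v$.

Let $c$ be the value of this maximum when $w=f$. Since $\beta+2(1-\varrho)=1$, we have $T(f+c)=(1-\beta)v+\beta f+c$. Hence $\hat v=f+c$. If $\theta<\operatorname{osc}(f-v)$, the greedy policy is $\pi\equiv1$, and $v_\pi=v-\theta$. Thus $\mathcal E_\varrho(L,\mathcal V)\ge\theta$ for every such $\theta$. □

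*Proof of Theorem 5.4.* Write $\varepsilon=\mathcal E(L,\mathcal V)$ and take $v\in\mathcal V$. By Lemma 6.4, $J_\beta v=g_\beta+c_\beta$, where $c_\beta\in\mathbb R$ and $\|g_\beta-v\|\le\varepsilon/2$. Equation (9) becomes
$$g_\beta+(1-\beta)c_\beta=L\big((1-\beta)v+\beta g_\beta\big).$$
Let $\beta\to1$ along a sequence for which $g_\beta$ converges on the finite set $X$. By Lemma 6.1 the right side converges uniformly on $S$. Evaluating at a point of $X$ shows that $(1-\beta)c_\beta$ has a limit $\lambda$. Hence $g_\beta$ converges uniformly to some $g$ with
$$Lg=g+\lambda,\qquad\|g-v\|\le\varepsilon/2.$$

Since $L^ng=g+n\lambda$ and $L$ is nonexpansive, the equation $Lg=g+\lambda$ is solvable for only one $\lambda$. So $\lambda$ does not depend on $v$, and $\lambda=0$ if $L$ is linear. Replace $L$ by $L-\lambda$ and redefine $J_\beta$ accordingly. Every $v\in\mathcal V$ is now within $\varepsilon/2$ of a fixed point $g$ of $L$.

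It remains to retract onto the fixed points, in the spirit of Bruck (1973). By (10), the maps induced by the $J_\beta$ on $\mathbb R^X$ are 1-Lipschitz, and they have a common fixed point. By the Arzelà–Ascoli theorem they converge pointwise along some sequence $\beta_n\to1$. Then (9) and Lemma 6.1 show that, for every $w\in C(S)$, $J_{\beta_n}w$ converges uniformly to a fixed point $\Lambda w$ of $L$.

The map $\Lambda$ satisfies (10) and fixes every fixed point of $L$. It is therefore a scheme on $X$ with (N) and (P). It inherits (C) and linearity as a limit, and it inherits (D) because $\Lambda w=L\Lambda w$. Finally, for $v\in\mathcal V$,
$$\|\Lambda v-v\|\le\|\Lambda v-\Lambda g\|+\|g-v\|\le\varepsilon.\qquad\square$$

*Proof of Corollary 5.1.* For the upper bounds, apply Theorem 5.3 to $L_D$ and to the operator constructed for Theorem 5.2(b). For the lower bounds, apply Theorems 5.1 and 5.2 to the scheme $\Lambda$ of Theorem 5.4. □

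*Proof of Theorem 5.5.* Put $\beta=2\varrho-1$ and $\varepsilon=\mathcal E_\varrho(L,\mathcal V_2)$. We may assume $\varepsilon<2^{-10}$. Take $w_{\mathbf c}$ and $B$ with $s=2$ and $\sigma=1/4$. For $p\in B$, set
$$f=J_\beta w_{\mathbf c},\qquad g=J_\beta a_p,\qquad F=f-g,\qquad G=w_{\mathbf c}-a_p.$$
By Lemma 6.4, $\nabla F$ is $2R$-Lipschitz and $\operatorname{osc}(F-G)\le2\varepsilon$.

Adding a large constant in Lemma 6.1 gives $\max_S(Lv-Lw)\le\max_X(v-w)$ for all $v,w$. Apply this to (9) in both directions. We obtain $\min F\ge\min G$, together with a point $x\in X$ such that
$$\max F\le(1-\beta)G(x)+\beta F(x).$$
The first inequality shows that $F\ge G$ at a minimizer of $G$, so $G-F\le2\varepsilon$ everywhere. The second then gives
$$\max F-F(x)\le2(1-\beta)\varepsilon=4(1-\varrho)\varepsilon.$$

Thus $G(x)\ge\max G-4\varepsilon$, and (7) forces $x\in Q_{\mathbf c}$. Comparing $F(x)$ with $F(x\pm\theta\mathbf e_l)$ for $0<\theta\le1/4$ gives
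$$|\nabla F(x)|\le4(1-\varrho)\varepsilon/\theta+R\theta.$$
Also $|\nabla g(x)-p|\le4\varepsilon$, because $g$ is concave and $\operatorname{osc}(g-a_p)\le\varepsilon$.

Every $p\in B$ is therefore within $4\varepsilon+4(1-\varrho)\varepsilon/\theta+R\theta$ of one of the at most $k$ vectors $\nabla f(x)$, $x\in X\cap Q_{\mathbf c}$. Since $B$ has side $1/32$, comparing volumes gives
$$h/64\le4\varepsilon+4(1-\varrho)\varepsilon/\theta+R\theta.$$
The choice $\theta=h/(128R)$ yields the stated bound. □
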